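# Adversarial Training with Weak Random Attacks Converges to a KKT Direction of the Exact Robust Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the implicit bias of adversarial training on homogeneous networks, with a constant step size, mini-batches, an inexact attack, and no differentiation through the attack. For smooth networks, it suffices that the expected loss produced by the attack is within a subexponential factor of the worst-case loss. This holds for any attack that starts at a uniformly random point and keeps the stronger of its start and its output. For ReLU networks, it suffices to follow an arbitrary attack with arbitrarily small random noise. In both cases, if the generated examples are eventually fitted with a positive normalized margin, then the weights almost surely converge in direction to a KKT point of the *exact* robust max-margin problem, whose constraints range over all admissible perturbations. The tolerated error in the logarithm of the loss is sharp. For an $L$-homogeneous network, an error $o(\|W\|^L)$ makes every limit direction a KKT direction, whereas an error $c\|W\|^L$ does not, however small $c>0$ is.

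## 1 Introduction

Adversarial training (Goodfellow et al., 2015; Madry et al., 2018) fits a network $f$ to data $\{(x_i,y_i)\}_{i=1}^n$ through the problem

$$\min_W\ \frac1n\sum_{i=1}^n\max_{\delta\in\Delta}\ \ell\big(y_if(x_i+\delta;W)\big).\tag{1}$$

The inner maximum is rarely computed. An attack such as FGSM, FGM or PGD supplies a perturbation, often from a random start (Wong et al., 2020), and the weights take a gradient step with that perturbation held fixed. A network trained in this way might learn only to defeat its own attack.

For standard training of homogeneous networks, Lyu & Li (2020) showed that the limit directions are KKT directions of a max-margin problem. Ji & Telgarsky (2020) proved that the direction of gradient flow converges. Schechtman & Schreuder (2025) characterized the limit directions of constant-step stochastic subgradient descent on the event that the normalized margin stays away from zero. For adversarial training of linear classifiers, the inner maximum is explicit and the implicit bias is well understood (Charles et al., 2019; Li et al., 2020; Tsilivis et al., 2024), including for large steps (Feng & Paudice, 2026).

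The closest result for nonlinear networks is Theorem 5 of Lyu & Zhu (2022). They take a scale invariant, locally Lipschitz attack $\delta_i(W)$ and study the gradient flow of $\sum_i\ell(y_if(x_i+\delta_i(W);W))$. Their theorem states that its limit directions are KKT directions of

$$\min_W\ \tfrac12\|W\|^2\quad\text{s.t.}\quad y_if(x_i+\delta_i(W);W)\ge1\quad\text{for all } i.\tag{2}$$

This result has three limitations. The flow differentiates through the attack, which the algorithm does not. The Lipschitz condition excludes any change of sign in FGSM, as well as any jump between two worst-case perturbations. Finally, (2) constrains one perturbation per example, so its feasible points need not be robust even on the training set.

### 1.1 Our contribution

We ask two questions. *Does the algorithm itself have a max-margin bias?* And *how strong must the attack be for the relevant margin to be the worst-case one?* The answer concerns the problem

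$$\min_W\ \tfrac12\|W\|^2\quad\text{s.t.}\quad y_if(x_i+\delta;W)\ge1\quad\text{for all } i\text{ and all }\delta\in\Delta.\tag{3}$$

**Theorem 1** (Informal). *Run Algorithm 1 on a semialgebraic homogeneous network in one of two ways:*

- *the network is $C^1$, and the attack returns the stronger of a uniformly random start and any other perturbation; or*
- *the network may be nonsmooth, and any attack is followed by truncated Gaussian noise of any fixed positive variance.*

*Almost surely, if the normalized margins of the generated examples eventually stay above a positive constant, then the weights converge in direction to a KKT point of (3).*

The reason is that the loss weights each example exponentially in its margin. Late in training, the rare steps on which the attack nearly finds the worst case outweigh all the other steps together.

Two difficulties arise in the proof. First, the law of the attack can depend on the whole past, so the mean update is not the gradient of a fixed objective. We show that it is an approximate ascent direction for the robust margin, and we prove a convergence result that tolerates the error. Second, on a ReLU network the gradient at a worst-case perturbation can be the wrong one. An integration by parts shows that noise averages the two sides of a kink in the correct proportions.

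Several ingredients come from earlier work.

- Treating the normalized iterates as a stochastic approximation on the sphere follows Schechtman & Schreuder (2025).
- The stationarity condition on the perturbation in Definition 1, and the argument for the projection formula in Lemma 1, come from the ridge method of Pauwels (2023).
- Following a trajectory through strata at separated scales, in order to prove convergence, is an idea of Lai & Song (2025), developed by Chzhen & Schechtman (2026). We give a short version for inexact trajectories that needs only $C^1$ strata.
- Rice et al. (2021) used high moments of a randomly perturbed loss to approach the worst case. Le (2025) proved gradient convergence for entropic smoothing of differentiable functions with a fixed reference law.

**Organization.** Section 2 gives the setting, and Section 3 states the results. Section 4 shows by examples that the conditions on the attack cannot be dropped. Section 5 concludes. The proofs for Section 3 are in Appendices A and B.

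---

**Algorithm 1** Adversarial training

**Input:** initialization $W_0$, step size $\eta>0$, batch size $B$.
**for** $t=0,1,\dots$ **do**

1. Choose indices $i_{t,j}$ and perturbations $\delta_{t,j}\in\Delta$ for $j\le B$, and put $z_{t,j}=(i_{t,j},\delta_{t,j})$.
2. With the margin $q$ and its backpropagated weight gradient $g$ from Section 2, set
$$W_{t+1}=W_t-\frac\eta B\sum_{j=1}^B\ell'\big(q(W_t,z_{t,j})\big)\,g(W_t,z_{t,j}).$$

---

## 2 Preliminaries

**Notations.** Norms without subscripts are Euclidean. The data satisfy $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. The set $\Delta\subset\mathbb R^d$ is compact, convex and semialgebraic with nonempty interior, for example an $\ell_2$ or $\ell_\infty$ ball. The loss is $\ell(s)=e^{-s}$ or $\ell(s)=\ln(1+e^{-s})$.

For $W\in\mathbb R^N$ and $z=(i,\delta)\in Z=\{1,\dots,n\}\times\Delta$, put

$$q(W,z)=q_i(W,\delta)=y_if(x_i+\delta;W),\qquad m(W)=\min_{z\in Z}q(W,z).$$

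Thus $m$ is the exact robust margin. Let $S$ be the unit sphere of $\mathbb R^N$ and let $P_u=I-uu^T$. With $L$ as below, write

$$u_t=W_t/\|W_t\|,\qquad \rho_t=\|W_t\|^L.$$

**Assumption 1** (Network). Each $q_i$ is locally Lipschitz, semialgebraic, and positively $L$-homogeneous in $W$, where $L\ge1$. It has a *conservative field* $J_i(W,\delta)\subset\mathbb R^N\times\mathbb R^d$ with the following properties.

- $J_i$ is semialgebraic and locally bounded, with nonempty values and closed graph.
- Along every absolutely continuous curve $(W(s),\delta(s))$, for almost every $s$, we have $\frac d{ds}q_i=\langle g,W'\rangle+\langle h,\delta'\rangle$ for all $(g,h)\in J_i(W(s),\delta(s))$.
- $J_i(cW,\delta)=\{(c^{L-1}g,c^Lh):(g,h)\in J_i(W,\delta)\}$ for $c>0$.

Algorithm 1 uses the first component of a Borel selection $(g(W,z),h(W,z))\in J_i(W,\delta)$.

For a $C^1$ network, $J_i$ is the gradient. For a bias-free network with ReLU, leaky ReLU or max-pooling, $J_i$ is the set of outputs of backpropagation over all subgradient choices at the kinks (Bolte & Pauwels, 2021). The chain rule along rays gives Euler's identity

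$$\langle g,W\rangle=L\,q_i(W,\delta)\qquad\text{for all }(g,h)\in J_i(W,\delta).\tag{4}$$

**Definition 1** (KKT point). A feasible point $W$ of (3) is a *KKT point* if $W=\sum_k\lambda_kg_k$ for finitely many $\lambda_k\ge0$, $(i_k,\delta_k)\in Z$ and $(g_k,h_k)\in\operatorname{conv}J_{i_k}(W,\delta_k)$ such that

$$q_{i_k}(W,\delta_k)=1,\qquad \langle h_k,\delta-\delta_k\rangle\ge0\quad\text{for all }\delta\in\Delta.$$

For $C^1$ networks the last inequality is automatic, and these are the usual KKT conditions. For nonsmooth networks it is an additional requirement.

The attack may be random and may depend on the entire history. Let $\mathcal F_t$ be the history just before batch $t$ is drawn. Let $\mu_t$ be the conditional law, given $\mathcal F_t$, of a uniformly chosen member of that batch.

**Assumption 2** (Attack). There is a deterministic function $\varphi\ge0$ with $\varphi(\rho)=o(\rho)$ such that one of the following holds.

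**(A)** Each $q_i$ is $C^1$, $J_i$ is its gradient, and whenever $\rho_t\ge1$,

$$\int\ell\big(q(W_t,z)\big)\,\mu_t(dz)\ \ge\ e^{-\varphi(\rho_t)}\,\ell\big(m(W_t)\big).\tag{5}$$

**(B)** Whenever $\rho_t\ge1$, the index $i$ is uniform under $\mu_t$. Given $i$, the perturbation has a positive density on $\Delta$ whose logarithm is $\varphi(\rho_t)$-Lipschitz.

**Remark.** Suppose the indices form a full batch or are sampled uniformly.

1. *Random start.* Draw a start uniformly from $\Delta$, run any attack, and return whichever of the start and the output has the larger loss. Then (5) holds with $\varphi(\rho)=d\ln\rho+O(1)$; see Appendix B.1. The number and size of the attack steps do not matter.
2. *Output noise.* Let $\hat\delta\in\Delta$ be the output of any attack, and draw $\delta\in\Delta$ with density proportional to $e^{-\|\delta-\hat\delta\|^2/(2\sigma^2)}$. Then (B) holds with $\varphi=\operatorname{diam}(\Delta)/\sigma^2$, since mixtures preserve a common Lipschitz bound on the log-density. With the density $e^{-\|\delta-\hat\delta\|_1/\sigma}$, it holds with $\varphi=\sqrt d/\sigma$. In that case the noise may shrink as $\sigma=\rho_t^{-b}$ for any $b<1$.
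3. *Accurate attacks.* A deterministic attack satisfies (5) if its error in the normalized margin tends to zero uniformly as $\rho\to\infty$. It need not be continuous or scale invariant.

## 3 Main Results

Assumption 1 is in force throughout. Section 3.1 is deterministic and concerns curves on the sphere. Section 3.2 applies it to Algorithm 1.

### 3.1 Approximate ascent of the robust margin

For $\varepsilon\ge0$ and $u\in S$, let $D_\varepsilon(u)$ be the convex hull of the vectors $P_{u'}g$ for which there are $u'\in S$, $(i,\delta)\in Z$ and $h\in\mathbb R^d$ with

$$\begin{gathered}\|u'-u\|\le\varepsilon,\qquad q_i(u',\delta)\le m(u')+\varepsilon,\\ (g,h)\in\operatorname{conv}\bigcup_{\delta'\in\Delta,\ \|\delta'-\delta\|\le\varepsilon}J_i(u',\delta'),\qquad \min_{\delta''\in\Delta}\langle h,\delta''-\delta\rangle\ge-\varepsilon.\end{gathered}\tag{6}$$

These sets are uniformly bounded. By compactness and Carathéodory's theorem, the graph $\{(\varepsilon,u,v):v\in D_\varepsilon(u)\}$ is closed and semialgebraic. Also,

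$$D_\varepsilon(u)\subset D_{\varepsilon'}(u')\qquad\text{if }\varepsilon'\ge\varepsilon+\|u-u'\|.\tag{7}$$

Call $u$ *critical* if $0\in D_0(u)$. In that case (4) shows that a convex combination of the vectors $g$ in (6) equals $Lm(u)u$. By homogeneity, if $u$ is critical and $m(u)>0$, then $u/m(u)^{1/L}$ is a KKT point of (3).

**Lemma 1** (Geometry of the robust margin).

*(i) There are closed semialgebraic sets $\emptyset=X_{-1}\subset X_0\subset\dots\subset X_{N-1}=S$ such that each $M_j=X_j\setminus X_{j-1}$ is empty or a $j$-dimensional $C^1$ manifold on which $m$ is $C^1$. If $u\in M_j$ and $\Pi_u$ is the orthogonal projection onto $T_uM_j$, then*

$$\Pi_uv=\nabla_{M_j}m(u)\qquad\text{for all }v\in D_0(u).\tag{8}$$

*(ii) The function $m$ takes finitely many values at critical points. For each $\gamma\in\mathbb R$ there are $\theta\in(\frac12,1)$ and $\kappa,C>0$ such that, when $\varepsilon$ and $|m(u)-\gamma|$ are small,*

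$$|m(u)-\gamma|^\theta\le C(\|v\|+\varepsilon^\kappa)\qquad\text{for all }v\in D_\varepsilon(u).\tag{9}$$

**Definition 2** ($\varepsilon$-curve). A continuous curve $x$ in $S$, defined on a closed interval of length at most $1$, is an *$\varepsilon$-curve* if there is a measurable $v(\tau)\in D_\varepsilon(x(\tau))$ such that $\|x(s')-x(s)-\int_s^{s'}v\|\le\varepsilon$ for all $s\le s'$.

**Lemma 2** (Approximate ascent). *There is $\beta>0$ such that, for all small $\varepsilon>0$, every $\varepsilon$-curve satisfies $m(x(s'))\ge m(x(s))-\varepsilon^\beta$ for $s\le s'$. If its domain is $[0,1]$, there are also $A\ge0$, $\tau\in[0,1]$ and $v\in D_{\varepsilon^\beta}(x(\tau))$ with*

$$m(x(1))-m(x(0))\ge A^2-\varepsilon^\beta,\qquad \operatorname{diam}x([0,1])\le A+\varepsilon^\beta,\qquad\|v\|\le A.\tag{10}$$

A *piece* of a longer curve is its restriction to a closed interval of length at most $1$.

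**Lemma 3** (Long-time behavior).

*(i) For $\gamma_1<\gamma_2$ there is $\varepsilon>0$ with the following property. If all pieces of $x$ are $\varepsilon$-curves and $m(x(0))\ge\gamma_2$, then $m(x(\tau))\ge\gamma_1$ at all later times.*

*(ii) Let $x:[0,\infty)\to S$. Suppose its pieces within $[k,\infty)$ are $\varepsilon_k$-curves, where $\varepsilon_k\to0$. Then $m(x(\tau))$ converges, and every limit point of $x$ is critical.*

*(iii) If moreover $\varepsilon_k=O(e^{-ck})$ for some $c>0$, then $x(\tau)$ converges.*

### 3.2 Adversarial training with inexact attacks

The conditional mean of $W_{t+1}-W_t$ is a positive multiple of

$$\bar g_t=\frac{\int|\ell'(q(W_t,z))|\,g(W_t,z)\,\mu_t(dz)}{\|W_t\|^{L-1}\int|\ell'(q(W_t,z))|\,\mu_t(dz)}.$$

The next lemma connects the attack to the exact robust margin.

**Lemma 4** (Mean update). *Under Assumption 2, for every $\gamma>0$ there is a nonincreasing function $\varepsilon(\rho)\ge1/\rho$, tending to zero, such that*

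$$\operatorname{dist}\big(P_{u_t}\bar g_t,\ D_{\varepsilon(\rho_t)}(u_t)\big)\le\varepsilon(\rho_t)$$

*whenever $m(u_t)\ge\gamma$ and $\rho_t$ exceeds a deterministic constant. If $\varphi(\rho)=O(\rho^b)$ with $b<1$, then $\varepsilon(\rho)=O(\rho^{-c})$ for some $c>0$.*

Both theorems below have the same three conclusions.

**(a)** $\rho_t\to\infty$, $m(u_t)$ converges to a positive limit, and $m(W_t)/\ln t\to1$. In particular, the exact robust loss in (1) is $t^{-1+o(1)}$.

**(b)** Every limit point of $u_t$ is a positive multiple of a KKT point of (3).

**(c)** If $\varphi(\rho)=O(\rho^b)$ for some $b<1$, then $u_t$ converges.

**Theorem 2** (One robust iterate suffices). *Suppose Assumptions 1 and 2 hold. For every $\eta,\gamma>0$ there is $R$ with the following property. Let $t_0$ be a stopping time at which $m(u_{t_0})\ge\gamma$ and $\rho_{t_0}\ge R$. On $\{t_0<\infty\}$, with conditional probability at least $1-e^{-\gamma\rho_{t_0}/4}$ given $\mathcal F_{t_0}$, we have $m(u_t)\ge\gamma/2$ for all $t\ge t_0$, and (a), (b) and (c) hold.*

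The main theorem assumes nothing about the robust margin, not even that (3) is feasible. Its separation condition involves only the examples that training actually generates:

$$\mathcal E=\big\{\text{there is }\gamma>0\text{ such that }q(W_t,z_{t,j})>\gamma\rho_t\text{ for all large }t\text{ and all }j\big\}.$$

**Theorem 3** (Convergence to an exact robust KKT direction). *Under Assumptions 1 and 2, for every step size, batch size and initialization, conclusions (a), (b) and (c) hold almost surely on $\mathcal E$.*

Since (a) implies $\mathcal E$, this event cannot be enlarged. Theorem 1 follows from Theorem 3 and the remark in Section 2.

**Remark 1.** Compared with Theorem 5 of Lyu & Zhu (2022), Theorem 3 treats the discrete stochastic algorithm, allows discontinuous and history-dependent attacks, gives a single limit direction, and replaces (2) by (3).

It also covers gradient descent on their objective. The proofs use $q_i$ only through Assumption 1, so we may take $q_i(W,\delta)=y_if(x_i+\delta_i(W);W)$ when this function is locally Lipschitz and semialgebraic. Let $J_i$ be its Clarke subdifferential and let $\delta$ be a uniform dummy variable. Then (B) holds, and (3) becomes (2).

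**Remark 2.** Two of our hypotheses are stronger than theirs. We require a semialgebraic network. We also require a quantitative margin, either once (Theorem 2) or eventually (Theorem 3), rather than correct classification at one time. The results are asymptotic, and we claim neither efficiency nor global optimality.

## 4 Examples at the Boundary of the Assumptions

Each example has $n=B=1$, $x_1=0$, $y_1=1$, the exponential loss and an arbitrary step size. Write $W=(a,b)$ and $\lambda_t=\eta e^{-q(W_t,z_{t,1})}$. Note that $\lambda_t$ is bounded away from zero if $W_t$ stays bounded.

**Example 1** (The condition $\varphi=o(\rho)$ is sharp). Fix $c\in(0,1)$. Let $\Delta=[-1,1]$, $f(x;W)=a+cb(1+x)$ and $W_0=(1,0)$. Draw $\delta_t$ with density proportional to $e^{c\rho_t\delta}$. Both (A) and (B) hold with $\varphi(\rho)=2c\rho$. The updates are

$$a_{t+1}=a_t+\lambda_t,\qquad b_{t+1}=b_t+c\lambda_t(1+\delta_t).$$

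Hence $0\le b_t\le2ca_t$ and $m(W_t)=a_t\to\infty$, so $\mathcal E$ holds.

Since $\lambda_t\le\eta e^{-a_t}$, the sum $\sum_t\lambda_t^2$ is bounded by a constant. Moreover, $\mathbb E[\lambda_t\delta_t\mid\mathcal F_t]$ is a positive multiple of $\int_{-1}^1\delta e^{c(\rho_t-b_t)\delta}d\delta\ge0$. So $\sum_{s<t}\lambda_s\delta_s$ is an $L^2$-bounded martingale plus a nondecreasing process, and it is almost surely bounded below. Therefore $\liminf b_t/a_t\ge c$. But (3) is convex and $m(W)\le a$, so its only KKT point is $(1,0)$. Conclusion (b) fails almost surely.

**Example 2** (Deterministic FGM, FGSM and PGD can cycle). Let $\Delta$ be the unit $\ell_p$ ball of $\mathbb R^3$, with $p\in\{2,\infty\}$. Use $K$ normalized PGD steps of size $1/K$ from the origin; the case $K=1$ is FGM or FGSM. Let $f(x;W)=Ma+\langle b,\psi(x)\rangle$. Here $\psi$ is $C^2$ and semialgebraic, equals the identity near $\{\|x\|_p\le1-1/K\}$, and satisfies

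$$\psi(-s)=(2+s_3)(s_1-2s_2,\ 2s_1+s_2,\ 0)\qquad\text{when }\|s\|_p=1.$$

The attack returns $-s$, where $s=b/\|b\|$ or $s=\operatorname{sgn}b$. Start at $a_0=M$ and $b_0=(1,0,0)$. The third coordinates of $b$ and $s$ remain zero, so we regard both as complex numbers. Then

$$a_{t+1}=a_t+M\lambda_t,\qquad b_{t+1}=b_t+2(1+2\mathrm i)\lambda_ts_t.$$

Put $\Theta_t=1+\sum_{r<t}\lambda_r$. As $s_t$ is a subgradient of the dual norm at $b_t$, that norm grows by at least $2\lambda_t$ at each step. Thus $a_t=M\Theta_t$ and $\Theta_t/2\le|b_t|\le7\Theta_t$. For large $M$ it follows that $m(u_t)\ge1$, $\Theta_t\to\infty$ and $\lambda_t\to0$.

The angle between $s_t$ and $b_t$ is at most $\pi/4$, so $\operatorname{Im}(b_{t+1}/b_t)\ge2\lambda_t/|b_t|$. Also $|b_{t+1}/b_t-1|\le7\lambda_t/|b_t|$, so $|b_t|\to\infty$ forces $\sum_t\lambda_t/|b_t|=\infty$. Hence $b_t$ turns forever in vanishing steps, and $u_t$ does not converge.

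Every limit direction has $b\ne0$, whereas the only KKT point of (3) is $(1/M,0)$. For $p=2$, no limit direction is a KKT direction of (2) either. Indeed, the constraint function of (2) is $Ma+\|b\|(2+s_3)(1-s_3^2)$. At a limit direction, the third coordinate of $b$ is $0$, while the corresponding partial derivative is $1$.

**Example 3** (For ReLU models, (5) cannot replace (B)). Let $\Delta=[-1,1]$ and

$$f(x;W)=\tfrac52a+2\operatorname{ReLU}(ax-b)-(ax-b)=\tfrac52a+|ax-b|.$$

On the ray through $(2,1)$, the exact attack returns $\delta=\frac12$. Backpropagation with $\operatorname{ReLU}'(0)=0$ gives $g=(2,1)$, so training stays on this ray. At the kink,

$$J_1=\big\{\big((\tfrac52+\tfrac\sigma2,-\sigma),\ \sigma a\big):|\sigma|\le1\big\}.$$

Definition 1 forces $\sigma=0$ and hence $b=0$, so the ray contains no KKT point. Indeed, $m(W)=\frac52a$ near the ray. For a different obstruction, caused by multiple maximizers, see Latorre et al. (2023).

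## 5 Conclusion

On homogeneous networks, an attack that misses the worst-case loss by a subexponential factor still leads to stationary directions of the exact robust margin. A random start that is kept when it is stronger suffices for smooth networks, and a small output noise suffices for ReLU networks. We leave open the weakest growth condition on $\varphi$ for conclusion (c), and the case of fixed-step PGD with a random start that always returns its last iterate.

## A Proofs of Section 3.1

Fix $\Lambda\ge1$ that bounds the fields $J_i$ and the Lipschitz constants of the $q_i$ on $\{\|W\|\le1\}\times\Delta$. Then $m$ is $\Lambda$-Lipschitz on $S$, and every vector in $D_\varepsilon(u)$ has norm at most $\Lambda$. Positive constants $c,C$ may change from line to line.

We use the following standard facts (Bochnak et al., 1998).

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
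- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Semialgebraic sets and maps are $C^1$ outside a closed semialgebraic set of lower dimension. Taking closures preserves dimension.
- A semialgebraic function of $a\downarrow0$ has a Puiseux expansion. For small $a$, it therefore exceeds some power $a^H$ if it is positive, and it is at most some power $a^\kappa$ with $\kappa>0$ if it tends to zero.

### A.1 Proof of Lemma 1

*(i)* Suppose $X_j$ is closed and has dimension at most $j$. Outside a closed semialgebraic subset $Y$ of dimension less than $j$, it is a $j$-dimensional $C^1$ manifold $M$, possibly empty, on which $m$ is $C^1$. Let $Y'$ be the semialgebraic set of points of $M$ at which (8) fails. We claim that $\dim Y'<j$. For $j=0$ the set $Y'$ is empty.

If the claim is false, $Y'$ contains a nonempty relatively open semialgebraic set $U\subset M$. Formula (8) is preserved by convex combinations. We can therefore select semialgebraic maps $(i,\delta,g,h)(u)$ on $U$ that satisfy (6) with $\varepsilon=0$ and have $\Pi_ug(u)\ne\nabla_Mm(u)$. After shrinking $U$, the index $i$ is constant and the other maps are $C^1$.

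Along a $C^1$ curve $u(s)$ in $U$, we have $m(u(s))=q_i(u(s),\delta(u(s)))$. The chain rule extends to $\operatorname{conv}J_i$, so for almost every $s$,

$$\langle\nabla_Mm,u'\rangle=\langle g,u'\rangle+\big\langle h,\tfrac d{ds}\delta(u(s))\big\rangle.$$

The last term is zero, because $s'\mapsto\langle h(u(s)),\delta(u(s'))\rangle$ is minimized at $s'=s$. By continuity, $\langle\nabla_Mm-g,u'\rangle=0$ for every $s$. The curve was arbitrary, so this contradicts the selection. Now take $X_{j-1}=Y\cup\overline{Y'}$ and continue downward.

*(ii)* We use the usual proof of the gradient inequality (Kurdyka, 1998). Fix $M=M_j$. The level sets $M\cap\{m=\gamma+r\}$ are either empty for all small $r>0$ or nonempty for all small $r>0$. In the second case, let $\sigma(r)$ be the infimum of $\|\nabla_Mm\|$ on the level set. Select a semialgebraic point $u(r)$ in it with $\|\nabla_Mm(u(r))\|\le\sigma(r)+r$.

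This curve is bounded, so its Puiseux expansion gives $\|u'(r)\|\le Cr^{-\theta}$ for some $\theta\in(\frac12,1)$. Hence

$$1=\tfrac d{dr}m(u(r))\le C(\sigma(r)+r)r^{-\theta},$$

and $\sigma(r)\ge cr^\theta$ for small $r$. The levels $\gamma-r$ are treated in the same way. Take the largest $\theta$ over the strata and the two signs. Then (8) gives (9) for $\varepsilon=0$. In particular, critical values accumulate nowhere in the compact set $m(S)$, so there are finitely many.

As $\varepsilon\downarrow0$, the compact semialgebraic graphs of $D_\varepsilon$ decrease to the graph of $D_0$. So each point $(u,v)$ of the former is within $\varepsilon^{\kappa'}$ of a point $(u',v')$ of the latter, for some fixed $\kappa'>0$. Applying the case $\varepsilon=0$ at $(u',v')$ gives (9) with $\kappa=\kappa'\theta$. ∎

### A.2 Proof of Lemma 2

**Step 1: uniform estimates near a stratum.** We claim that there is an integer $H\ge1$ with the following property for all small $a>0$. Let $w\in X_j$ satisfy $\operatorname{dist}(w,X_{j-1})\ge a$, where the distance to the empty set is infinite. Put $G_w=\nabla_{M_j}m(w)$. Then, for all $w'\in X_j$ with $\|w'-w\|\le a^H$ and all $v\in D_{a^H}(w)$,

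$$\begin{gathered}\|(I-\Pi_w)(w'-w)\|\le a\|w'-w\|,\qquad\|\Pi_wv-G_w\|\le a,\\ |m(w')-m(w)-\langle G_w,w'-w\rangle|\le a\|w'-w\|.\end{gathered}\tag{11}$$

For fixed $a$, the admissible points $w$ form a compact subset of $M_j$, and $M_j$ is open in $X_j$. Hence (11) holds with some radius in $(0,1]$ in place of $a^H$. For the two estimates on $w'$, this follows from $C^1$ regularity. For the estimate on $v$, it follows from (8) and the closed graph. The supremum of the valid radii is a positive semialgebraic function of $a$, which proves the claim.

**Step 2: a partition of time.** Define

$$a_0=\varepsilon^{1/(H+3)^N},\qquad l_j=a_j^{H+1},\qquad r_j=a_jl_j,\qquad a_{j+1}=r_j/2.$$

For small $\varepsilon$ and $j\le N-1$, we have $\varepsilon\le a_N\le r_j$, $l_{j+1}\le l_j/4$ and $\sum_ja_j\le2a_0$.

We may assume that the domain of $x$ lies in $[0,1]$. We partition it in stages $j=0,\dots,N-1$. Stage $j$ receives closed intervals on which $\operatorname{dist}(x,X_{j-1})\ge2a_j$; stage $0$ receives the whole domain. Cut these intervals into blocks at the multiples of $l_j$, and treat each block as follows.

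- If $\operatorname{dist}(x,X_j)>r_j$ throughout the block, pass it to the next stage.
- Otherwise, let $s$ and $s'$ be the first and last times in the block at which $\operatorname{dist}(x,X_j)\le r_j$. Declare $[s,s']$ *final*, and pass on the at most two remaining intervals.

Intervals of length zero are discarded. By continuity, $\operatorname{dist}(x,X_j)\ge r_j=2a_{j+1}$ on every interval that is passed on. Since $X_{N-1}=S$, the final intervals partition the domain.

Let $n_j$ be the number of blocks at stage $j$. Then $n_0\le2/l_0$ and $n_{j+1}\le2n_j+1/l_{j+1}$. By induction, $n_j\le2/l_j$.

**Step 3: one final interval.** Let $I=[s,s']$ be final at stage $j$, and let $v_I$ be the average of $v$ over $I$. Choose $w,w'\in X_j$ within $r_j$ of $x(s),x(s')$ respectively. Then $\operatorname{dist}(w,X_{j-1})\ge a_j$ and

$$w'-w=|I|v_I+O(r_j).$$

The set $x(I)$ and the point $w'$ lie within $(\Lambda+3)l_j$ of $w$. Since $l_j/a_j^H=a_j$ is small, (7) and convexity give $v_I\in D_{a_j^H}(w)$, and (11) applies with $a=a_j$. Therefore

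$$\begin{aligned}|I|\,\|v_I\|^2&=\langle v_I,w'-w\rangle+O(r_j)\\&=\langle\Pi_wv_I,w'-w\rangle+O(a_jl_j)\\&=\langle G_w,w'-w\rangle+O(a_jl_j)\\&=m(x(s'))-m(x(s))+O(a_jl_j).\end{aligned}$$

**Step 4: summation.** The absolute errors sum to at most $C\sum_jn_ja_jl_j\le Ca_0$. On each final interval, $x$ moves by at most $Ca_0$. Summing over the intervals between any two times shows that $m(x)$ decreases by at most $Ca_0$ between them.

If the domain is $[0,1]$, set $A^2=\sum_I|I|\,\|v_I\|^2$. Then $m(x(1))-m(x(0))\ge A^2-Ca_0$. By Cauchy–Schwarz,

$$\operatorname{diam}x([0,1])\le\sum_I|I|\,\|v_I\|+Ca_0\le A+Ca_0.$$

Some final interval $I=[s,s']$ has $\|v_I\|\le A$, and $v_I\in D_{Ca_0}(x(s))$ by (7). The lemma follows with any positive $\beta<(H+3)^{-N}$. ∎

### A.3 Proof of Lemma 3

Write $F_k=m(x(k))$, and let $A_k$ be the number given by Lemma 2 on $[k,k+1]$.

*(i)* By Lemma 1, we may shrink $[\gamma_1,\gamma_2]$ so that it contains no critical value. The closed graph then gives $s\in(0,1)$ such that $\|v\|\ge s$ whenever $v\in D_s(u)$ and $m(u)\in[\gamma_1,\gamma_2]$. Choose $\varepsilon$ small enough for Lemma 2, with

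$$\omega:=\varepsilon^\beta<\min\{s^2,(\gamma_2-\gamma_1)/3\}.$$

Suppose $F_k\ge\gamma_2-2\omega>F_{k+1}$. By the first assertion of Lemma 2, $m(x)\in[\gamma_1,\gamma_2]$ on $[k,k+1]$. Then (10) gives $A_k\ge s$ and $F_{k+1}\ge F_k+s^2-\omega>F_k$, a contradiction. Thus $F_k\ge\gamma_2-2\omega$ at all integer times in the domain, and $m(x)\ge\gamma_2-3\omega\ge\gamma_1$ throughout.

*(ii)* If $\liminf m(x)<\gamma_1<\gamma_2<\limsup m(x)$, apply (i) from a late time at which $m(x)\ge\gamma_2$. This gives a contradiction, so $m(x(\tau))$ has a limit $\gamma_*$.

Put $\omega_k=\varepsilon_k^\beta$. Then $A_k^2\le F_{k+1}-F_k+\omega_k\to0$. The last two bounds in (10), together with the closed graph, show that every limit point is critical.

*(iii)* For large $k$, let

$$Y_k=\gamma_*-F_k+\sum_{l\ge k}\omega_l.$$

Then $Y_k-Y_{k+1}\ge A_k^2$ and $Y_k\to0$, so $Y_k\ge0$. At the time $\tau\in[k,k+1]$ supplied by Lemma 2,

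$$Y_{k+1}\le|\gamma_*-m(x(\tau))|+\sum_{l\ge k}\omega_l.$$

By (9), $Y_{k+1}^{2\theta}\le C(A_k^2+e^{-c_1k})$ for some $c_1>0$. The positive sequence $V_k=Y_k+e^{-c_1k}$ therefore satisfies

$$V_k-V_{k+1}\ \ge\ A_k^2+(1-e^{-c_1})e^{-c_1k}\ \ge\ cV_{k+1}^{2\theta}.$$

Put $\vartheta=2\theta-1\in(0,1)$. If $V_{k+1}\ge V_k/2$, then

$$V_{k+1}^{-\vartheta}-V_k^{-\vartheta}\ge\vartheta(V_k-V_{k+1})V_k^{-2\theta}\ge c.$$

Otherwise the same difference is at least $(2^\vartheta-1)V_k^{-\vartheta}\ge c$. Hence $V_k=O(k^{-1/\vartheta})$. By Cauchy–Schwarz,

$$\sum_{2^j\le k<2^{j+1}}A_k\le(2^jV_{2^j})^{1/2}=O\big(2^{-j(1/\vartheta-1)/2}\big).$$

So $\sum_k(A_k+\omega_k)<\infty$. By the diameter bound in (10), $x(\tau)$ converges. ∎

## B Proofs of Section 3.2

### B.1 Useful properties

Both losses satisfy $\ell(s+a)\ge e^{-a}\ell(s)$ for $s\in\mathbb R$ and $a\ge0$, because $|\ell'|\le\ell$. For $s\ge0$,

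$$\frac{e^{-s}}2\le\frac{e^{-s}}{1+e^{-s}}\le|\ell'(s)|\le\ell(s)\le e^{-s}.\tag{12}$$

Let $\rho=\|W\|^L\ge1$, and let $(i_*,\delta_*)$ attain $m(W)$. The set $(1-1/\rho)\delta_*+\Delta/\rho$ lies in $\Delta$ and has volume $\rho^{-d}\operatorname{vol}\Delta$. On this set, $q_{i_*}(W,\cdot)\le m(W)+\Lambda\operatorname{diam}\Delta$. Under (B), the density of the perturbation is at least $e^{-\varphi(\rho)\operatorname{diam}\Delta}/\operatorname{vol}\Delta$. Hence

$$\int\ell(q(W_t,z))\,\mu_t(dz)\ge\frac{e^{-(\Lambda+\varphi(\rho_t))\operatorname{diam}\Delta}}{n\rho_t^d}\,\ell(m(W_t)).$$

The case of the uniform density proves the claim about random starts in Section 2. The bound also shows that (5) holds under (B) after enlarging $\varphi$.

From now on we use (5) in both cases. For large $\rho$, we further replace $\varphi(\rho)$ by

$$\rho\,\sup_{r\ge\rho}\max\{\varphi(r)/r,\ r^{-1/3}\}.$$

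Thus $\varphi(\rho)/\rho$ is nonincreasing and at least $\rho^{-1/3}$. These changes preserve both $\varphi=o(\rho)$ and the hypothesis of (c).

### B.2 Proof of Lemma 4

Fix $t$ and drop it from the notation. Put $\hat g=g(W,\cdot)/\|W\|^{L-1}$ and $\hat h=h(W,\cdot)/\rho$, so that $(\hat g,\hat h)\in J_i(u,\delta)$. Define the probability measure

$$\nu(dz)\propto e^{-\rho q(u,z)}\mu(dz).$$

By (12), $\bar g=\int\hat g\,d\nu+O(e^{-\gamma\rho})$. By (5) and (12), the normalizing constant of $\nu$ is at least $\frac12e^{-\varphi-\rho m(u)}$. Therefore

$$\nu\big\{z:q(u,z)>m(u)+2\varphi/\rho\big\}\le2e^{-\varphi}.\tag{13}$$

**Case (A).** For $a\ge0$, consider the maximum of $\langle\nabla_\delta q_i(u,\delta),\delta-\delta''\rangle$ over all $u\in S$, $\delta''\in\Delta$ and $(i,\delta)\in Z$ with $q_i(u,\delta)\le m(u)+a$. This function of $a$ is semialgebraic. By compactness and first-order optimality, it tends to zero as $a\downarrow0$. It is thus at most $a^\kappa$ for small $a$, with some $\kappa\in(0,1]$.

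Consequently $P_u\hat g(z)\in D_{(2\varphi/\rho)^\kappa}(u)$ for all $z$ outside the set in (13). Averaging proves the lemma with $\varepsilon(\rho)=C(\varphi(\rho)/\rho)^\kappa$.

**Case (B).** Here a single nearly optimal perturbation need not satisfy the last condition of (6). We show that local averages do.

On $\{i\}\times\Delta$, the measure $\nu$ has a Lipschitz density $\nu_i\propto p_ie^{-\rho q_i(u,\cdot)}$, where $p_i$ is the density in (B). The chain rule along coordinate lines and Fubini's theorem give $\hat h=\nabla_\delta q_i(u,\delta)$ for almost every $\delta$. Hence, almost everywhere,

$$\nabla\nu_i=\nu_i(\nabla\ln p_i-\rho\hat h).\tag{14}$$

Set $s=\rho^{-1/3}\le\varphi/\rho$. Let $(\chi_k)$ be the partition of unity formed by products of hat functions on a grid of mesh $s$. Its supports have diameter at most $Cs$, and $\sum_k\|\nabla\chi_k\|\le C/s$ almost everywhere. Define

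$$a_{ik}=\int_\Delta\chi_k\nu_i,\qquad b_{ik}=\int_\Delta\|\nabla\chi_k\|\,\nu_i.$$

Then $\sum a_{ik}=1$ and $\sum b_{ik}\le C/s$. When $a_{ik}>0$, let $(g_{ik},h_{ik})$ be the average of $(\hat g,\hat h)$ with weight $\chi_k\nu_i$, and pick $\delta_k\in\Delta\cap\operatorname{supp}\chi_k$.

Fix $\delta''\in\Delta$. By convexity, the vector field $\delta''-\delta$ has nonpositive outward normal component on $\partial\Delta$. Its divergence is $-d$. The divergence theorem gives

$$\int_\Delta\langle\nabla(\chi_k\nu_i),\delta''-\delta\rangle\le d\,a_{ik}.$$

Substituting (14) and using $\|\nabla\ln p_i\|\le\varphi$, we obtain

$$\rho\int_\Delta\chi_k\nu_i\langle\hat h,\delta''-\delta\rangle\ge-d\,a_{ik}-(\varphi a_{ik}+b_{ik})\operatorname{diam}\Delta.$$

Dividing by $\rho a_{ik}$ and replacing $\delta$ by $\delta_k$ yields

$$\langle h_{ik},\delta''-\delta_k\rangle\ge-C\Big(s+\frac{1+\varphi}\rho+\frac{b_{ik}}{\rho a_{ik}}\Big).\tag{15}$$

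Discard the pairs $(i,k)$ with $b_{ik}>\rho^{2/3}a_{ik}$. Their weights $a_{ik}$ sum to at most $C\rho^{-1/3}$. Also discard the pairs for which $\{i\}\times(\Delta\cap\operatorname{supp}\chi_k)$ lies in the set in (13). Their weights sum to at most $2e^{-\varphi}$.

For each remaining pair, $q_i(u,\delta_k)\le m(u)+C\varphi/\rho$, and the right side of (15) is at least $-C\varphi/\rho$. Moreover, $(g_{ik},h_{ik})$ is an average of elements of $J_i(u,\delta)$ with $\|\delta-\delta_k\|\le Cs$. So (6) holds, and $P_ug_{ik}\in D_{C\varphi/\rho}(u)$.

Finally, $\int\hat g\,d\nu=\sum a_{ik}g_{ik}$. Renormalizing the remaining weights changes this sum by $O(\rho^{-1/3})$. The lemma follows with $\varepsilon(\rho)=C\varphi(\rho)/\rho$. ∎

### B.3 Proof of Theorem 2

Condition on $\mathcal F_{t_0}$. Let $T$ be the first $t\ge t_0$ with $m(u_t)<\gamma/2$, and let $\varepsilon(\cdot)$ be given by Lemma 4 for $\gamma/2$. The constants $C$ below do not depend on $t$ or $R$, and we take $R$ large.

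**Step 1: the size of the steps.** For $t_0\le t<T$, define

$$\xi_t=\frac{W_{t+1}-W_t}{\|W_t\|},\qquad\alpha_t=\frac{\eta\|W_t\|^{L-2}}B\sum_{j=1}^B|\ell'(q(W_t,z_{t,j}))|,\qquad\bar\alpha_t=\mathbb E[\alpha_t\mid\mathcal F_t].$$

Then $\|\xi_t\|\le\Lambda\alpha_t$ and $\mathbb E[\xi_t\mid\mathcal F_t]=\bar\alpha_t\bar g_t$. By (4), $\langle\xi_t,u_t\rangle\ge\gamma\alpha_t/2$. Using (12), induction gives $\rho_t\ge R$ and

$$\alpha_t,\bar\alpha_t\le e^{-\gamma\rho_t/3},\qquad1+\frac{\gamma\alpha_t}2\le\frac{\rho_{t+1}}{\rho_t}\le1+C\alpha_t\le2.\tag{16}$$

It follows that $\alpha_t/\rho_t\le\frac4\gamma(1/\rho_t-1/\rho_{t+1})$. Telescoping, we get

$$\sum_{t_0\le t<T}\rho_t^2\alpha_t^2\le\frac4{\gamma R}\sup_{\rho\ge\rho_{t_0}}\rho^3e^{-\gamma\rho/3}\le\Lambda^{-2}e^{-\gamma\rho_{t_0}/4}.\tag{17}$$

**Step 2: the noise.** Put $\zeta_t=P_{u_t}(\xi_t-\bar\alpha_t\bar g_t)$ for $t_0\le t<T$, and $\zeta_t=0$ otherwise. By (17) and Doob's inequality, with probability at least $1-e^{-\gamma\rho_{t_0}/4}$, all partial sums of the martingale $\sum_t\rho_t\zeta_t$ have norm at most $1$. We work on this event.

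Since $1/\rho_t$ decreases before $T$, summation by parts gives

$$\Big\|\sum_{s=t}^{t'}\zeta_s\Big\|\le\frac2{\rho_t}\qquad(t_0\le t\le t'<T).$$

Also, $\sum_{t\le s<T}\alpha_s^2\le\rho_t^{-2}$ by (17).

Now $u_{t+1}=(u_t+\xi_t)/\|u_t+\xi_t\|=u_t+P_{u_t}\xi_t+O(\alpha_t^2)$. Lemma 4 therefore provides $v_s\in D_{\varepsilon(\rho_s)}(u_s)$ such that

$$\Big\|u_{t'+1}-u_t-\sum_{s=t}^{t'}\bar\alpha_sv_s\Big\|\le\frac C{\rho_t}+\varepsilon(\rho_t)\sum_{s=t}^{t'}\bar\alpha_s.\tag{18}$$

**Step 3: interpolation.** Let $\tau_t=\sum_{t_0\le s<t}\bar\alpha_s$. On $[\tau_t,\tau_{t+1}]$, let $x$ follow the short arc from $u_t$ to $u_{t+1}$, and set $v(\tau)=v_t$. By (16), both the duration and the length of this arc are $O(1/\rho_t)$. By (7) and (18), every piece of $x$ that starts at or after $\tau_t$ is a $C\varepsilon(\rho_t)$-curve.

If $T<\infty$, then Lemma 3(i) gives $m(u_T)\ge3\gamma/4$ for large $R$. This contradicts the definition of $T$, so $T=\infty$.

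**Step 4: convergence.** If $\rho_t$ were bounded, then $\alpha_t$ would be bounded away from zero, contradicting (16). Hence $\rho_t\to\infty$. By (16), $\ln(\rho_t/\rho_{t_0})$ lies between two positive constant multiples of $\sum_{t_0\le s<t}\alpha_s$.

The martingale $\sum_s(\alpha_s-\bar\alpha_s)\mathbf 1_{\{t_0\le s<T\}}$ is bounded in $L^2$ by (17), so it converges almost surely. Thus

$$\tau_t\to\infty,\qquad\tau_t\le C\ln\rho_t+O(1),\tag{19}$$

where the last term may depend on the sample path.

Lemma 3(ii) now shows that $m(u_t)\to\gamma_*\ge\gamma/2$ and that every limit point of $u_t$ is critical. This proves (b). Under the hypothesis of (c), Lemma 4 and (19) give $\varepsilon(\rho_t)=O(e^{-c\tau_t})$. Since $\tau_{t+1}-\tau_t\le1$, Lemma 3(iii) proves (c).

**Step 5: growth.** Fix $a\in(0,\gamma_*/2)$. For large $t$, (12) and (16) give

$$\rho_{t+1}-\rho_t\le C\rho_t\alpha_t\le e^{-(\gamma_*-a)\rho_t}.$$

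So $e^{(\gamma_*-a)\rho_t}$ has bounded increments, and $(\gamma_*-a)\rho_t\le\ln t+O(1)$.

In the other direction, (5) and (12) give $\bar\alpha_s\ge e^{-(\gamma_*+a)\rho_s}$ for all $s$ beyond some $t_1$. Since $\rho_s$ increases, (19) yields

$$(t-t_1)e^{-(\gamma_*+a)\rho_t}\le\tau_t\le C\ln\rho_t+O(1).$$

Letting $a\downarrow0$ in the two bounds gives $\gamma_*\rho_t/\ln t\to1$, which proves (a). ∎

### B.4 Proof of Theorem 3

We first show that, almost surely on $\mathcal E$, the exact normalized margin exceeds a positive constant infinitely often.

Take a sample path in $\mathcal E$, with a rational constant $\gamma$. For large $t$, define $\alpha_t$ as above. Then (4) gives $\rho_{t+1}\ge(1+\gamma\alpha_t)\rho_t$, so $\rho_t\to\infty$ as in Step 4. Since the batch margins exceed $\gamma\rho_t$, we eventually have $\alpha_t\le e^{-\gamma\rho_t/2}$ and

$$\rho_{t+1}-\rho_t\le C\rho_t\alpha_t\le e^{-\varphi(\rho_t)}.$$

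Hence $\sum_te^{-\varphi(\rho_t)}=\infty$ on $\mathcal E$.

Let $Q_t\in[0,1]$ be the average loss of batch $t$ divided by $\ell(m(W_t))$. When $\rho_t$ is large, (5) says that $\mathbb E[Q_t\mid\mathcal F_t]\ge e^{-\varphi(\rho_t)}$. Therefore

$$\mathbb P\big(Q_t\ge\tfrac12e^{-\varphi(\rho_t)}\ \big|\ \mathcal F_t\big)\ge\tfrac12e^{-\varphi(\rho_t)}.$$

By Lévy's conditional Borel–Cantelli lemma, this event occurs infinitely often, almost surely on $\mathcal E$. At each sufficiently late occurrence,

$$\ell(m(W_t))\le2e^{\varphi(\rho_t)-\gamma\rho_t}<\tfrac12e^{-\gamma\rho_t/2}\le\ell(\gamma\rho_t/2),$$

and so $m(u_t)>\gamma/2$.

For a rational $\gamma'>0$ and an integer $R'$, let $t_0(\gamma',R')$ be the first time at which $m(u_t)\ge\gamma'$ and $\rho_t\ge R'$. Let $\mathcal E_{\gamma'}$ be the event that these times are finite for all $R'$. We have shown that $\mathcal E\subset\bigcup_{\gamma'}\mathcal E_{\gamma'}$ up to a null set.

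By Theorem 2, the probability that $\mathcal E_{\gamma'}$ occurs and one of (a), (b), (c) fails is at most $e^{-\gamma'R'/4}$ for every large $R'$. This probability is therefore zero. Taking the countable union over $\gamma'$ completes the proof. ∎
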